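# One Coin Flip Suffices for an Order-Optimal Prophet Inequality from Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gambler who knows only the moments of $n$ independent non-negative random variables, arriving in a fixed order, can guarantee a $\Theta(1/\log n)$ fraction of their expected maximum by drawing a random threshold. We determine how much randomness this takes. For any number of known moments, the optimal ratio of a deterministic gambler is $(1+o(1))\ln n/n$. One fair coin flip between two deterministic rules raises it to $\Theta(1/\log n)$, and when the means are equal no coin is needed for this order. A lottery over three deterministic rules attains $(1+o(1))/\ln n$, which matches unlimited randomness. These rules extract randomness from the values they reject, using fixed tables whose existence we prove by the probabilistic method.

## 1 The Classic Problem

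In a *prophet game*, a gambler opens $n$ boxes in order. They contain independent non-negative values $X_1,\dots,X_n$ with finite means $\mu_1,\dots,\mu_n$. The gambler may keep one value $X_\tau$ and cannot return to a rejected one. Keeping nothing pays zero. The benchmark is the payoff $M=\max_i X_i$ of a prophet, and the gambler's *ratio* is $\mathbf E X_\tau/\mathbf E M$.

### Classic results

A gambler who knows the distributions can guarantee ratio $1/2$ and no more (Krengel and Sucheston 1978). A single threshold suffices (Samuel-Cahn 1984), so randomness plays no role.

### Moment-Knowledge Scenario

Correa, Foncea, Hoeksma, Oosterwijk, and Vredeveld 2019 asked what remains possible when only $k$ moments of each distribution are known. Lapointe and Zhang 2024 showed that no constant ratio is possible, and asked how the ratio depends on $n$. Correa, Cristi, Livanos, Verdugo, and Zhang 2026 proved that it is $\Theta(1/\log n)$, even if all moments are known. Cristi, Russo, and Zhang 2026 gave another proof of the impossibility and extended it to order statistics.

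The matching guarantee comes from exponential bucketing, which draws one of $\Theta(\log n)$ thresholds at random. The games of Lapointe and Zhang suggest that such a lottery is unavoidable. Their boxes all have the same moments, and the values climb through many scales until an unannounced time, so the gambler must spread its stopping probability over all the scales. One might therefore expect a much stronger impossibility result for gamblers with little randomness.

### Our results

We show that this expectation is right for one deterministic rule and already wrong for two. Let $c_r(n,k)$ be the optimal worst-case ratio of a gambler who knows $k$ moments and draws one of at most $r$ deterministic rules. Let $c_r^=(n,k)$ be the same quantity for games with equal means. The value $r=\infty$ stands for unrestricted randomness.

**Theorem 1.** *As $n\to\infty$, uniformly in $1\le k\le\infty$, the optimal ratios are as follows.*

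| | $r=1$ | $r=2$ | $3\le r\le\infty$ |
|---|---|---|---|
| $c_r(n,k)$ | $(1+o(1))\dfrac{\ln n}{n}$ | $\Theta\!\left(\dfrac1{\ln n}\right)$ | $\dfrac{1+o(1)}{\ln n}$ |
| $c^=_r(n,k)$ | $\Theta\!\left(\dfrac1{\ln n}\right)$ | $\dfrac{1+o(1)}{\ln n}$ | $\dfrac{1+o(1)}{\ln n}$ |

*Every guarantee uses only $n$ and the exact means. The guarantee for $c_2$ uses a fair coin.*

Thus forcing ratio $\epsilon$ takes $(1+o(1))\epsilon^{-1}\ln\epsilon^{-1}$ boxes against a deterministic gambler, but $e^{\Theta(1/\epsilon)}$ boxes against a gambler with one coin flip. Memory is essential here. A fixed number of rules that ignore past values has a polynomially small ratio, even with equal means (Theorem 6).

Our main result is the deterministic inequality of Theorem 10, which gives both $\Theta(1/\ln n)$ entries. The impossibility for unrestricted gamblers (Lemma 4) only tracks the constant in the known bound, and is included for comparison.

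Online algorithms using a bounded number of random bits go back to Reingold, Westbrook, and Sleator 1994. The closest work to ours in method is Borodin, Karavasilis, and Zhang 2025, who simulate such algorithms by extracting bits from a uniformly random arrival order. Here the order is fixed, and the adversary chooses how much randomness the input contains and when it appears. Our rule must earn enough while it waits for randomness that may never come.

## 2 Preliminaries

A *deterministic rule* decides whether to accept $X_t$ as a measurable function of $X_1,\dots,X_t$. A general *rule* may also consult an independent random seed. Following Lapointe and Zhang, a *$k$-moment gambler* selects its rule from the first $k$ moments of all the boxes, assumed finite. For $c_r$, the selected rule must be a lottery over at most $r$ deterministic rules. The game is chosen with knowledge of the gambler, but not of the lottery's outcome.

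We write $[n]=\{1,\dots,n\}$ and $\mu^*=\max_i\mu_i$. When proving guarantees we rescale so that $\mu^*=1$, the case $\mu^*=0$ being trivial. Then $\mathbf EM\le n$. A maximum over no boxes is zero.

The first lemma is the standard threshold estimate (Samuel-Cahn 1984; Kleinberg and Weinberg 2012).

**Lemma 2.** *Accepting the first value that is at least $\theta$ earns at least*
$$\theta\,\mathbf P(M\ge\theta)+\mathbf P(M<\theta)\,\mathbf E(M-\theta)_+ .$$
*In particular, it earns at least $\theta$ if $\mathbf EM\ge2\theta$.*

*Proof.* The expected payoff is $\theta\,\mathbf P(M\ge\theta)+\sum_t\mathbf P(\tau\ge t)\,\mathbf E(X_t-\theta)_+$. Now use $\mathbf P(\tau\ge t)\ge\mathbf P(M<\theta)$ and $\sum_t(X_t-\theta)_+\ge(M-\theta)_+$. ∎

The next lemma lets us build hard games by matching only the means.

**Lemma 3.** *For each $i$, let $\mathcal F_i$ be a finite set of finitely supported distributions on $[0,\infty)$ with a common positive mean. Suppose every rule in a class $\mathcal R$ has ratio at most $\alpha$ on some game in $\mathcal F_1\times\dots\times\mathcal F_n$. Then for every $k\le\infty$, no $k$-moment gambler selecting from $\mathcal R$ guarantees more than $\alpha$. If the sets $\mathcal F_i$ coincide, this holds already for games with equal means.*

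**Remark.** *The proof uses the successive-correction idea behind the theorem of Boas 1939 on signed measures with prescribed moments. Other moment-matching constructions appear in the three papers on this scenario cited above.*

*Proof of Lemma 3.* For $j\ge2$ and $R>0$, consider the signed measure
$$\sigma_{j,R}=\frac1{j!\,R^j}\sum_{l=0}^j(-1)^{j-l}\binom jl\delta_{lR}.$$
Its moments of order below $j$ vanish, and its $j$-th moment is $1$. Also $\int(1+x)^{j-1}\,d|\sigma_{j,R}|\to0$ as $R\to\infty$.

Let $\eta>0$ and real numbers $e_2,e_3,\dots$ be given. For $j=2,3,\dots$, choose $\gamma_j$ so that $\sum_{l=2}^j\gamma_l\sigma_{l,R_l}$ has $j$-th moment $e_j$. This choice does not depend on $R_j$, so we can then choose $R_j$ with $|\gamma_j|\int(1+x)^{j-1}d|\sigma_{j,R_j}|\le\eta2^{-j}$. The measure $\nu=\sum_j\gamma_j\sigma_{j,R_j}$ has finite absolute moments of all orders. Its moments are $0,0,e_2,e_3,\dots$, and $\int(1+x)\,d|\nu|\le\eta$.

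Write $\mathcal F_i=\{F_1,\dots,F_J\}$, and let $\nu_a$ be such a measure with the moments of $F_a-F_1$. The measures $F_a-\nu_a+\sum_b|\nu_b|$ are non-negative and have the same moments of every order, including order zero. Normalize them to distributions $F_a'$. Then $\int(1+x)\,d|F_a'-F_a|\to0$ as $\eta\to0$.

The gambler selects the same rule on all the perturbed games. Both players' payoffs are bounded by $\prod_i(1+X_i)$, so the change in their expectations tends to zero with $\eta$, uniformly over rules. This proves the first claim. For the second, use the same perturbation in every box. ∎

**Lemma 4.** *Uniformly in $k$, we have $c^=_\infty(n,k)\le(1+o(1))/\ln n$.*

*Proof.* Let $w=\lceil\ln n\rceil$. In the game $\Gamma_s$, box $t\le s$ equals $1+t/w$ with probability $w/(t+w)$ and is zero otherwise. The later boxes equal $1$. All means are $1$.

Let $J$ be the last index $t\le s$ with $X_t\neq0$, or $0$ if there is none. For $0\le u\le s$,
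$$\mathbf P(J\le u)=\prod_{t=u+1}^s\frac t{t+w}=\binom{u+w}w\Big/\binom{s+w}w .$$
Summing over $u<s$ gives $\mathbf EJ=s-s/(w+1)$. Hence $\mathbf EM\ge\mathbf EJ/w=s/(w+1)$.

Fix a rule, and let $y_t$ be its probability of accepting a nonzero value at time $t$ in $\Gamma_n$. This probability is the same in $\Gamma_s$ for $s\ge t$, and $\sum_ty_t\le1$. If the rule has ratio at least $\alpha$ on every $\Gamma_s$, then
$$\frac{\alpha s}{w+1}\le1+\frac1w\sum_{t\le s}t\,y_t .$$
Divide by $s(s+1)$ and sum over $w^2\le s\le n$ to obtain $\alpha\ln\frac{n+2}{w^2+1}\le(1+1/w)^2$. Now apply Lemma 3, with each $\mathcal F_i$ containing all the distributions used. ∎

## 3 Special Cases: One Rule, and Rules without Memory

We first treat two cases in which a lack of randomness is costly.

**Theorem 5.** *Uniformly in $k$, we have $c_1(n,k)=(1+o(1))\ln n/n$.*

*Proof.* For the upper bound, let $\rho=n/\ln n$ and $\mu_i=(1-1/\rho)^{i-1}$. Box $i$ is either the constant $\mu_i$ or a *long shot*, equal to $\mu_i/\gamma$ with probability $\gamma$ and zero otherwise.

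Run a deterministic rule on the game in which all boxes are constant. If it never stops, its ratio is zero. If it stops at $j$, make every later box a long shot. The rule still earns $\mu_j$, while as $\gamma\to0$,
$$\mathbf EM\to1+\sum_{i>j}\mu_i=1+(\rho-1)\mu_j-\rho(1-1/\rho)^n\ge(\rho-1)\mu_j .$$
Lemma 3 gives $c_1(n,k)\le1/(\rho-1)$.

For the lower bound, let $\theta=\ln^2n$ and $R_i=\sum_{l>i}\mu_l$. Choose $j$ to maximize $\mu_j/(2\theta+R_j)$, and now write $1/\rho$ for this maximum. For every $i$,
$$2\theta+R_{i-1}\le(1+1/\rho)(2\theta+R_i).$$
A box of mean $1$ shows that $\rho\le2\theta+R_0$. Therefore $\rho\le2\theta e^{n/\rho}$, which implies $\rho\le(1+o(1))n/\ln n$.

Accept the first value of at least $\theta$ before box $j$, and accept $X_j$ if there is none. This earns at least $\mu_j$, since $\theta\ge1$ for $n\ge3$. If $\mathbf E\max_{i\le j}X_i<2\theta$, then $\mathbf EM\le2\theta+R_j=\rho\mu_j$. Otherwise the rule earns at least $\theta\ge(\theta/n)\mathbf EM$, by Lemma 2. Its ratio is thus at least $\min\{1/\rho,\theta/n\}$. ∎

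Call a deterministic rule *memoryless* if its decision at time $t$ depends only on $t$ and $X_t$. Any sequence of thresholds fixed in advance is an example. The following is a quantitative form of the argument of Lapointe and Zhang.

**Theorem 6.** *Fix $r$. For every $k$, a $k$-moment gambler restricted to lotteries over $r$ memoryless rules has worst-case ratio $O_r\big((\ln n/n)^{1/(r+1)}\big)$, even with equal means.*

*Proof.* Let $\rho=\gamma(n/\ln n)^{1/(r+1)}$ for a small constant $\gamma=\gamma(r)>0$. The *type* of a time records which of the $r$ rules would accept which of the values $\rho,\dots,\rho^{r+1}$ at that time. Some type occurs at least $n/2^{r(r+1)}$ times. For large $n$, these times contain successive groups of sizes $\lceil\rho^j\ln n\rceil$, for $j=1,\dots,r+1$.

The *level* of a rule is the least $j$ such that it accepts $\rho^j$ at these times, or $\infty$ if there is none. Some $J\le r+1$ is the level of no rule. For $j\le J$, let each box in group $j$ equal $\rho^j$ with probability $\rho^{-j}$ and zero otherwise. Let all other boxes equal $1$.

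Each group $j\le J$ shows its nonzero value with probability at least $1-1/n$, so $\mathbf EM\ge(1-1/n)\rho^J$. A rule of level above $J$ earns at most $1$. A rule of level $j<J$ stops by the end of group $j$ with probability at least $1-1/n$, so it earns at most $\rho^{J-1}+\rho^J/n$. The ratio is $O(1/\rho)$, and Lemma 3 applies. ∎

## 4 Existence of the Tables Needed to Replace Coins

A box of mean at most $1$ reaches a value $V$ with probability at most $1/V$. The adversary therefore cannot dictate where large values occur. The first lemma turns their positions into random choices.

For a non-negative vector $\alpha\in\mathbb R^n$, write $|\alpha|=\sum_i\alpha_i$. Call $\alpha$ *$d$-spread* if every entry is at most $|\alpha|/d$.

**Lemma 7.** *Let $s,q,d$ be positive integers and $0<\epsilon<1$, with $\epsilon^2d^s>2q(sd\ln n+\ln q)$. There is a table $\chi:[n]^s\to[q]$ such that for all $d$-spread vectors $\alpha^1,\dots,\alpha^s$ and every $c\in[q]$,*
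$$\sum_{\chi(t_1,\dots,t_s)=c}\alpha^1_{t_1}\cdots\alpha^s_{t_s}\ \ge\ \frac{1-\epsilon}q\,|\alpha^1|\cdots|\alpha^s| .$$

**Remark.** *This is the standard probabilistic construction of Ramsey graphs (Erdős 1947) and of extractors for independent sources (Chor and Goldreich 1988). The table is fixed once for each $n$, and the adversary may know it.*

*Proof of Lemma 7.* If $d>n$, only the zero vector is $d$-spread, so assume $d\le n$. Choose the entries independently and uniformly. Fix $c$ and a product of $s$ sets of size $d$. By the Chernoff bound, fewer than $(1-\epsilon)d^s/q$ of its entries equal $c$ with probability at most $e^{-\epsilon^2d^s/(2q)}$. There are at most $qn^{sd}$ such choices, so some table has no failure.

This proves the inequality for uniform distributions on sets of size $d$. These are the vertices of the polytope of $d$-spread probability vectors, so the general case follows by multilinearity. ∎

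Small values can also carry randomness. We recover it by counting modulo $q$, as in the extractor of Kamp and Zuckerman 2007.

**Lemma 8.** *If $N$ is a sum of independent Bernoulli variables and $\operatorname{Var}N\ge q^2$, then $N$ takes each residue modulo $q$ with probability between $1/(2q)$ and $3/(2q)$.*

*Proof.* We have $|1-p+pe^{2\pi\mathrm ij/q}|^2=1-4p(1-p)\sin^2(\pi j/q)$. Hence, for $|j|\le q/2$,
$$\big|\mathbf Ee^{2\pi\mathrm ijN/q}\big|\le e^{-2\operatorname{Var}(N)\sin^2(\pi j/q)}\le e^{-8j^2}.$$
By Fourier inversion, each probability differs from $1/q$ by at most $\frac2q\sum_{j\ge1}e^{-8j^2}<\frac1{2q}$. ∎

## 5 General Case: Two or More Rules

In this section a value is *large* if it is at least a parameter $V$. The times of the large values are $T_1<T_2<\cdots$.

### Three rules

With three rules the work can be divided. One handles games with no significant large values, one handles games with few, and one extracts randomness when there are many.

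**Theorem 9.** *Both $c_3(n,k)$ and $c_2^=(n,k)$ are at least $(1-o(1))/\ln n$.*

*Proof.* Fix $0<\epsilon<1/2$. Let $B$ be a large integer depending only on $\epsilon$, let $\eta=B^{-2/3}$, and let $n$ be large. Put
$$V=\sqrt{\ln n},\qquad d=\lfloor\eta V/2\rfloor,\qquad q_0=\left\lceil\frac{\ln(2n)}{\ln(1+\epsilon)}\right\rceil,\qquad q=q_0+\lceil2/\epsilon\rceil .$$
Set $\theta_c=V(1+\epsilon)^{c-1}$ for $c\le q_0$. For $q_0<c\le q$, set $\theta_c=\theta^*:=V(1+\epsilon)^{q_0}\ge2n$.

Since $d^6$ has order $(\ln n)^3$ and $qd\ln n$ has order $(\ln n)^{5/2}$, Lemma 7 provides a table $\chi:[n]^6\to[q]$. Let $G_1,G_2,G_3$ be the expected payoffs of these rules:

1. Accept a box of largest mean, so that $G_1=1$.
2. Accept the first large value.
3. Reject everything through time $T_6$. Then accept the first value that is at least $\theta_{\chi(T_1,\dots,T_6)}$.

Let $p_i=\mathbf P(X_i\ge V)\le1/V$. Starting from the first box, greedily cut off consecutive blocks in which the $p_i$ sum to between $\eta$ and $2\eta$. Let $m$ be the end of the $B$-th block, or $n$ if the boxes run out first. Write $M'=\max_{i\le m}X_i$ and $M''=\max_{i>m}X_i$.

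Rule 2 reaches each box $i\le m$ with probability at least $\prod_{j\le m}(1-p_j)\ge e^{-4B\eta}$. Thus $G_2\ge e^{-4B\eta}\,\mathbf E(M'-V)_+$.

Suppose $m<n$. Some block contains two or more large values with probability at most $2B\eta^2=2B^{-1/3}$. The number of large values in $[m]$ has mean at least $B^{1/3}$ and variance at most its mean. So for $B$ large enough, with probability at least $1-\epsilon$, every block contains at most one large value and at least six blocks contain one.

Condition on any such list of block counts. Then $T_1,\dots,T_6$ are independent. Each is distributed on its block proportionally to $p_i/(1-p_i)$, so each of its atoms has probability at most $2/(\eta V)\le1/d$. Lemma 7 gives, for every $c$,
$$\mathbf P\big(T_6\le m,\ \chi(T_1,\dots,T_6)=c\big)\ge(1-\epsilon)^2/q .$$

Given the history through $T_6\le m$, apply Lemma 2 to the remaining boxes. Their maximum is at least $M''$, and by Markov's inequality it is below $\theta^*$ with probability at least $1/2$. Therefore
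$$\frac{\epsilon q}{(1-\epsilon)^2}\,G_3\ \ge\ \sum_{c\le q_0}\epsilon\theta_c\,\mathbf P(M''\ge\theta_c)+\mathbf E(M''-\theta^*)_+\ \ge\ \mathbf E(M''-V)_+ .$$
The last step holds because the sum is at least $\int_V^{\theta^*}\mathbf P(M''\ge x)\,dx$. The inequality is trivial when $m=n$. Altogether,
$$\mathbf EM\le V\,G_1+e^{4B\eta}\,G_2+\frac{\epsilon q}{(1-\epsilon)^2}\,G_3 .$$
The three coefficients do not depend on the game, and their sum is $(1+O(\epsilon)+o(1))\ln n$. Draw the rules with probabilities proportional to them. Since $\epsilon$ is arbitrary, this proves the bound on $c_3$.

With equal means, let rule 2 accept $X_n$ whenever it reaches it. It then earns at least $\max\{1,G_2\}$, and so it can replace rule 1 as well. ∎

### Two rules

We now merge the last two rules into a single deterministic rule.

**Theorem 10.** *There is an absolute constant $C$ with the following property. For every $n\ge2$ and all means $\mu_1,\dots,\mu_n$, some deterministic rule satisfies*
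$$\mathbf EM\le C\ln n\,\big(\mu^*+\mathbf EX_\tau\big)$$
*on every prophet game with these means.*

**Remark.** *The difficulty is the first large value. It may be the only one, but a rule that always accepts it can be baited. We decide by watching the shortfall $\sum_i(\mu_i-X_i)$, which estimates how much expected value has been placed on large outcomes that did not occur. A value far above the shortfall is too unlikely to serve as bait, so we accept it. A value not far above the shortfall is likely enough to be followed by another, so we can afford to wait. Fluctuations of the small values can spoil the estimate, but then they supply the randomness we need.*

*Proof of Theorem 10.* Normalize $\mu^*=1$, and set
$$L=\lceil\log_2n\rceil,\qquad d=40L,\qquad V=4d,\qquad K=32VL^2,\qquad A=24VL .$$
Lemma 7 with $\epsilon=1/2$ and this $d$ provides tables $g:[n]^2\to\{1,2\}$ and $\chi:[n]^3\to[L]$. Let $\theta_c=2^{c-1}V$ for $c\in[L]$, and let
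$$f(z)=\begin{cases}48A,&z\le2A,\\ 48Lz,&z>2A.\end{cases}$$
Before opening box $t$, the gambler knows
$$U_t=\sum_{i<t}(X_i-\mu_i)_+,\qquad N_t=\#\{i<t:X_i>\mu_i\},\qquad Z_t=\max_{0\le j<t}\ \sum_{i\le j}(\mu_i-X_i).$$

**The rule.** To *commit to $c$* means to skip all remaining steps and accept the first value that is at least $\theta_c$. Values that are not large are always rejected.

1. At time $t=T_1$, if $U_t\ge K$ and $N_t\equiv c\pmod{4L}$ for some $c\in[L]$, commit to $c$, starting with the current box.
2. Otherwise, accept $X_{T_1}$ if $X_{T_1}\ge f(Z_{T_1})$.
3. Otherwise, wait until $T_2$ and accept $X_{T_2}$ if $g(T_1,T_2)=1$.
4. Otherwise, wait until $T_5$ and commit to $\chi(T_3,T_4,T_5)$, starting with the next box.

Write $G$ for the expected payoff of this rule.

**Reduction to two-point boxes.** Every distribution $F$ on $[0,\infty)$ with mean $\mu$ is a mixture of distributions on at most two points of $[0,\infty)$, each with mean $\mu$. This is the decomposition familiar from Skorokhod embedding. One keeps the atom at $\mu$, and gives the mean-$\mu$ law on $\{a,b\}$, for $a<\mu<b$, the weight $(b-a)\,dF(a)\,dF(b)/\mathbf E(X-\mu)_+$.

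The rule depends only on the means, and both $G$ and $\mathbf EM$ are linear in each box's distribution. We may therefore assume that each $X_i$ is constant or takes two values $a_i<\mu_i<b_i$.

Call a box *tall* if it is non-constant with $b_i\ge V$, and *short* otherwise. For a tall box put $p_i=\mathbf P(X_i=b_i)$ and $h_i=\mu_i-a_i=p_i(b_i-a_i)$. Since $a_i\le1\le b_i/2$,
$$p_i\le1/V,\qquad h_i\le1,\qquad h_i\le p_ib_i\le2h_i. \tag{1}$$

For a short box put $u_i=\mathbf E(X_i-\mu_i)_+\le1$. If it is non-constant and takes its upper value with probability $p$, then $u_i=p(1-p)(b_i-a_i)$. Hence every short box satisfies
$$\operatorname{Var}X_i\le Vu_i,\qquad \operatorname{Var}(X_i-\mu_i)_+\le Vu_i,\qquad \operatorname{Var}\mathbf 1\{X_i>\mu_i\}\ge u_i/V. \tag{2}$$

Set $p_i=h_i=0$ for short boxes and $u_i=0$ for tall boxes, and define
$$\Lambda_t=\sum_{i\le t}p_i,\qquad H_t=\sum_{i\le t}h_i,\qquad W_t=\sum_{i\le t}u_i,\qquad S_t=\sum_{i\le t,\ i\text{ short}}(\mu_i-X_i).$$

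Let $\tilde U_t,\tilde N_t,\tilde Z_t$ be the gambler's three statistics computed with every tall $X_i$ replaced by $a_i$. In particular, $\tilde Z_t=\max_{0\le j<t}(H_j+S_j)$. These agree with $U_t,N_t,Z_t$ when $T_1=t$. They depend only on the short boxes, whereas the times $T_j$ depend only on the tall boxes.

Consequently, given any outcome of the tall boxes with $T_1=t$, the following probabilities depend only on $t$:

- $\lambda_t$, the probability of committing in step 1;
- $\varphi_t$, the probability of accepting in step 2;
- $\pi_t=1-\lambda_t-\varphi_t$, the probability of moving on to step 3.

Sums involving these quantities run over tall boxes.

**Claim 1.** *We always have $\lambda_t\le1/2$. If $W_{t-1}\ge2K$, then step 1 commits to each $c\in[L]$ with conditional probability at least $1/(16L)$.*

Note that $\mathbf E\tilde U_t=W_{t-1}$. If $W_{t-1}\le K/2$, Markov's inequality gives $\lambda_t\le1/2$. Otherwise (2) gives $\operatorname{Var}\tilde N_t\ge K/(2V)=(4L)^2$. By Lemma 8, each residue then has probability between $1/(8L)$ and $3/(8L)$, so $\lambda_t\le3/8$.

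If $W_{t-1}\ge2K$, then (2) and Chebyshev's inequality give
$$\mathbf P(\tilde U_t<K)\le\frac{4V}{W_{t-1}}\le\frac1{16L^2}.$$
Subtracting this from $1/(8L)$ proves the claim.

**Claim 2.** *We have $\sum_tp_t\varphi_t\le1/4$.*

Fix $z\ge0$. Let $\sigma$ be the first $t$ with $H_t+S_t>z$, or $n$ if there is none. The process $H_t+S_t$ rises by at most $1$ per step, and $S_t$ is a martingale. Optional stopping gives
$$\sum_th_t\,\mathbf P(\tilde Z_t\le z)=\mathbf EH_\sigma=\mathbf E(H_\sigma+S_\sigma)\le z+1. \tag{3}$$
By (1),
$$p_t\varphi_t\le\frac{2h_t}{b_t}\,\mathbf P\big(b_t\ge f(\tilde Z_t)\big)\le2h_t\,\mathbf E\frac1{f(\tilde Z_t)} .$$
Since $0\le\tilde Z_t\le n$, its range is covered by $[0,2A]$ and the intervals $(2^jA,2^{j+1}A]$ for $j\in[L]$. Applying (3) at the right endpoint of each interval yields
$$\sum_tp_t\varphi_t\le\frac{2(2A+1)}{48A}+\sum_{j=1}^L\frac{2(2^{j+1}A+1)}{48L\,2^jA}\le\frac18+\frac18 .$$
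This proves the claim.

**Splitting the game.** Let $m$ be the first $t$ with $\Lambda_t\ge6$ or $W_t\ge2K$, or $n$ if there is none. The gambler does not know $m$. We have $\Lambda_m\le7$ and $W_m\le2K+1$.

Put $\delta=e^{-14}$. Since $1-p_i\ge e^{-2p_i}$, every set $J\subseteq[m]$ satisfies
$$\mathbf P(\text{the large values in }[m]\text{ occur exactly at }J)\ \ge\ \delta\prod_{i\in J}p_i. \tag{4}$$
Write $H=H_m$ and $Q=\mathbf E\max_{i>m}X_i$. Then
$$\mathbf EM\le V+\sum_{i\le m}\mathbf E(X_i-V)_++Q\le V+H+Q. \tag{5}$$
It remains to bound $H$ and $Q$.

**Claim 3.** *If $H\ge2V$, then $G\ge\delta H/(2^{20}L)$.*

By (2), $\operatorname{Var}S_m\le V(2K+1)\le65V^2L^2$. Kolmogorov's inequality shows that $\max_{t\le m}S_t<A$ with probability at least $1-65/576>7/8$.

On this event $\tilde Z_t\le H+A$ for all $t\le m$. If $\tilde Z_t\le2A$, then $f(\tilde Z_t)=1152VL\le576LH$. If $\tilde Z_t>2A$, then $H>A$, and so $f(\tilde Z_t)\le96LH$. Thus $f(\tilde Z_t)\le D:=576LH$ in both cases. With Claim 1, it follows that every tall $t\le m$ with $b_t\ge D$ has $\varphi_t\ge7/8-1/2>1/4$.

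Let $R$ be the set of tall $t\le m$ with $\varphi_t<1/4$. Each $t\in R$ has $b_t<D$, so (1) and Claim 1 give
$$p_t\ge h_t/D,\qquad \pi_t\ge1/4. \tag{6}$$

If $\sum_{t\in R}h_t\le H/2$, then step 2 earns enough. Indeed, (4) and (1) give
$$G\ge\delta\sum_{t\le m,\ t\notin R}p_t\varphi_tb_t\ge\frac{\delta H}8 .$$

Otherwise, split $R$ into an earlier part $R_1$ and a later part $R_2$, each with $\sum h_t\ge H/8$. This is possible because $h_t\le1$ and $H\ge2V$. Since $H/8\ge d$, the restrictions of $h$ to $R_1$ and $R_2$ are $d$-spread. Now step 3 earns enough. By (4), (6), (1) and Lemma 7,
$$G\ \ge\ \delta\!\!\sum_{\substack{i\in R_1,\ j\in R_2\\ g(i,j)=1}}\!\!p_i\pi_i\,p_jb_j\ \ge\ \frac\delta{4D}\!\!\sum_{\substack{i\in R_1,\ j\in R_2\\ g(i,j)=1}}\!\!h_ih_j\ \ge\ \frac\delta{4D}\cdot\frac14\Big(\frac H8\Big)^2\ \ge\ \frac{\delta H}{2^{20}L}.$$
This proves the claim.

**Claim 4.** *If $Q\ge2V$, then $G\ge\delta Q/(128L)$.*

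Since $2V\le Q\le n$, some $c\in[L]$ has $Q/4<\theta_c\le Q/2$. Let $v$ be the expected payoff of the threshold $\theta_c$ on the boxes after $m$. By Lemma 2, $v\ge Q/4$. As $Q>0$, we have $m<n$, so $W_m\ge2K$ or $\Lambda_m\ge6$.

Suppose $W_m\ge2K$. With probability at least $\delta$ there is no large value in $[m]$, independently of the later boxes. Condition on any such outcome of all the tall boxes. Because $\theta_c\ge V$, this outcome determines the payoff of the threshold $\theta_c$ on the boxes after $m$. If that payoff is nonzero, then $T_1$ exists and $W_{T_1-1}\ge2K$. By Claim 1, our rule commits to $c$ and receives the same payoff with conditional probability at least $1/(16L)$. Hence $G\ge\delta v/(16L)$.

Suppose instead that $\Lambda_m\ge6$. Since $p_i\le1/4$, we can cut $[m]$ into consecutive intervals $I_1,\dots,I_5$, each with $\sum p_i\ge1$. Claims 1 and 2 give
$$\sum_{t\in I_1}p_t\pi_t\ge\frac12\sum_{t\in I_1}p_t-\sum_tp_t\varphi_t\ge\frac14 .$$
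As $p_t\le1/(4d)$, the vector $(p_t\pi_t)_{t\in I_1}$ and the vectors $(p_t)_{t\in I_j}$ are all $d$-spread.

Consider the event that each $I_j$ contains exactly one large value and the rule commits to $c$ in step 4. By (4) and Lemma 7, its probability is at least
$$\delta\Bigg(\sum_{g(t_1,t_2)=2}p_{t_1}\pi_{t_1}p_{t_2}\Bigg)\Bigg(\sum_{\chi(t_3,t_4,t_5)=c}p_{t_3}p_{t_4}p_{t_5}\Bigg)\ \ge\ \delta\cdot\frac1{16}\cdot\frac1{2L},$$
where $t_j$ ranges over $I_j$. This event depends only on the first $m$ boxes. On it, the rule accepts none of them and applies the threshold $\theta_c$ to the rest. Hence $G\ge\delta v/(32L)$, which proves the claim.

Finally, (5) and Claims 3 and 4 give
$$\mathbf EM\le5V+(2^{20}+128)\,\delta^{-1}L\,G .$$
Since $V=160L$ and $L=O(\ln n)$, the theorem follows. ∎

*Proof of Theorem 1.* Theorem 5 gives $c_1$, and Lemma 4 gives the upper bound in every other entry. Theorem 9 gives the lower bounds $(1-o(1))/\ln n$. Two lower bounds remain. Let $G$ be the expected payoff of the rule of Theorem 10.

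For $c_2$, flip a fair coin between this rule and accepting a box of largest mean. The expected payoff is $(G+\mu^*)/2\ge\mathbf EM/(2C\ln n)$.

For $c_1^=$, modify the rule to accept $X_n$ whenever it reaches it. This cannot lower its payoff. Every value it accepts earlier is at least $V\mu^*$, and $X_n$ has mean $\mu^*$ independently of being reached. The modified rule therefore earns at least $\max\{G,\mu^*\}\ge\mathbf EM/(2C\ln n)$. ∎

## 6 Future Work

Two entries of Theorem 1 are determined only up to a constant factor, and our constant is very large. We do not know whether two rules, or one rule when the means are equal, can attain $(1-o(1))/\ln n$.

Our tables have polynomial size, but Lemma 7 does not construct them efficiently. In particular, $g$ is a bipartite Ramsey graph of optimal order. It would be interesting to find an explicit polynomial-time rule with the guarantee of Theorem 10.

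Finally, the rule of Theorem 10 adds up the differences $\mu_i-X_i$, so errors in the means accumulate. The three rules of Theorem 9 use only the size and location of the largest mean. We leave open whether one coin flip suffices when each mean is known only within a constant factor.
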